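# The Linear Programming Bound for Swap-Robust Vehicle Scheduling Is PSPACE-Complete, Even Where the Integer Problem Is Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust vehicle scheduling model of Uçar, Birbil and Muter (2017), every anticipated delay or extra trip must be repairable by swapping two planned routes. The model is attacked by applying column-and-row generation to its linear programming (LP) relaxation. We ask whether this relaxation is easier than the problem it relaxes. With one depot and one disruption, an optimal robust schedule can be found in polynomial time, yet we prove that comparing the LP bound exactly with a given rational number is PSPACE-complete. This holds with metric relocation times and polynomially bounded arc costs. When the number of disruptions is part of the input, it is PSPACE-complete to decide whether the bound is positive, even with one depot and 0/1 costs. The bound then has no polynomial-time approximation within any factor unless P = PSPACE. We also give an exact termination condition, show that the published one can stop short of the LP optimum, and exhibit instances that require exponentially many columns.

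**Keywords:** vehicle scheduling; robust planning; column-and-row generation; computational complexity

## 1. Introduction

Bus operators assign vehicles to timetabled trips long before the day of operation. A late arrival, or a trip added at short notice, can make the plan infeasible. One inexpensive repair is to let two vehicles exchange the remainders of their routes. Uçar et al. (2017) build this repair into the multi-depot vehicle scheduling problem (MDVSP) by requiring a swappable pair of routes for each anticipated disruption.

Their model has a column for every route and three linking rows for every swappable pair. It is therefore a problem with column-dependent-rows in the sense of Muter et al. (2013a). Uçar et al. propose an algorithm for solving its LP relaxation exactly. The pricing step enumerates routes, and they replace it by a heuristic in their experiments.

Such an approach presumes that the relaxation is the easier problem. We show that it can be far harder. The integer problem always belongs to NP, and it is polynomial for one depot and one disruption. The relaxation is PSPACE-complete already in that case.

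An integer schedule needs one swappable pair per disruption. A fractional schedule may instead collect small contributions from exponentially many pairs, so the LP searches for a dense part of an exponentially large graph of routes. The difficulty is to control this graph. Routes conflict by sharing a trip, and at a shared trip either route can continue as the other. Moreover, covering all trips creates cheap exits everywhere, and metric travel times create shortcuts. We control all three effects by a large family of routes with zero reduced cost, called probes.

This paper makes the following contributions:

- ◇ We prove that the LP bound and its exact termination test are PSPACE-complete for one depot and one disruption of either type (Theorem 4.2).
- ◇ For an unrestricted number of disruptions, we prove that it is PSPACE-complete to decide whether the robustness constraints raise the bound at all. This rules out every approximation factor unless P = PSPACE (Theorem 4.3).
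- ◇ We show, with no complexity assumption, that exponentially many columns can be necessary (Proposition 5.1).
- ◇ We state an exact termination condition (Theorem 4.1), and give a 13-trip instance on which the condition of Uçar et al. accepts a solution that is not LP-optimal (Example 5.1).

## 2. Related Literature

In this section, we review the models closest to ours, the known hardness results, and the tools that we borrow.

The MDVSP is NP-hard (Bertossi et al. 1987), while its route-based LP relaxation is priced by shortest paths (Ribeiro and Soumis 1994). Shebalov and Klabjan (2006), Tekiner et al. (2009) and Muter et al. (2013b) plan for swaps in airline crew pairing. Muter et al. (2013a, 2018) develop general algorithms for problems with column-dependent-rows. These studies do not determine the complexity of the bound considered here.

Dror (1994) and Spliet (2023) prove strong NP-hardness of pricing in vehicle routing. Their master problems have polynomially many rows, so an optimal solution with polynomially many columns always exists. Matuschke (2025) studies maximum robust flow, a path-based LP with exponentially many rows and columns. He shows that it is unlikely to lie in NP or coNP, and leaves its exact complexity open. We know of no earlier published scheduling formulation that is polynomial in integers and has a PSPACE-complete relaxation.

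Theorem 4.1 combines standard tools: the level-set argument of Charikar (2000) for densest subgraphs, an orientation condition of the kind studied by Hakimi (1965), and the parallel matching algorithm of Fenner et al. (2016). Chatterjee et al. (2026) have since placed bipartite matching in NC, but the earlier result suffices here.

Encoding computations in succinct graphs goes back to Papadimitriou and Yannakakis (1986). Feigenbaum et al. (1999) do so with decision diagrams, and the first half of the proof of Lemma 4.1 follows that idea. Ito et al. (2023) prove PSPACE-completeness of a different problem on two disjoint paths, namely rerouting them one at a time. The main new ingredients here are the constructions of Sections 4.3 and 4.4.

## 3. The Vehicle Scheduling Problem with Swap Recovery

In this section, we recall the model, identify a polynomial case, and explain how our timetables are built.

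Each trip $t\in T$ starts at time $s_t$ and ends at time $e_t>s_t$. We write $t\prec t'$ if $e_t+\delta_{tt'}\le s_{t'}$, where $\delta_{tt'}$ is the relocation time. Depot $d\in D$ holds $C^d$ vehicles. A route leaves a depot by a pull-out arc, operates a nonempty sequence of trips $t\prec t'\prec\cdots$, and returns by a pull-in arc. Its cost $c_r$ is the sum of its arc costs. The set of routes is $R$, and those of depot $d$ form $R^d$. The set of disruptions is $K$.

**Definition 3.1** (Uçar et al. 2017). *An ordered pair $(r,q)$ of trip-disjoint routes of the same depot is a* recovery solution *for $k\in K$, written $(r,q)\in P(k)$, if there are trips $t_1,\dots,t_4$ such that*

*(i) $r$ uses the arc $(t_1,t_2)$ and $q$ uses the arc $(t_3,t_4)$;*

*(ii) $t_3\prec t_2$;*

*(iii) for a delay, $t_1$ is the delayed trip and its vehicle still reaches $t_4$ in time; for an extra trip, that trip can be operated between $t_1$ and $t_4$.*

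The robust model is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{r\in R}c_ry_r, &&&&(1)\\
\text{subject to}\quad&\sum_{r\ni t}y_r=1,&&t\in T,&&(2)\\
&\sum_{r\in R^d}y_r\le C^d,&&d\in D,&&(3)\\
&\sum_{(r,q)\in P(k)}x^k_{rq}\ge1,&&k\in K,&&(4)\\
&x^k_{rq}\le y_r,\quad x^k_{rq}\le y_q,\quad y_r+y_q\le1+x^k_{rq},&&(r,q)\in P(k),\ k\in K,&&(5)\\
&x,y\ \text{binary}.&&&&(6)
\end{aligned}
$$

Let $\mathrm{LP}$ be the optimal value when (6) is relaxed to $x,y\ge0$, with $\mathrm{LP}=\infty$ in case of infeasibility. Since (2) gives $y\le1$, the choice $x^k_{rq}=\min\{y_r,y_q\}$ satisfies (5). The relaxation therefore minimizes (1) over $y\ge0$ subject to (2), (3) and

$$\sum_{(r,q)\in P(k)}\min\{y_r,y_q\}\ge1,\qquad k\in K.\tag{7}$$

**Proposition 3.1.** *With one depot and a fixed number of disruptions, (1)–(6) is solvable in polynomial time.*

*Proof.* For each disruption, choose four distinct trips satisfying (ii) and (iii). For each of the at most $|T|^{4|K|}$ choices, solve the single-depot problem with the arcs $(t_1,t_2)$ and $(t_3,t_4)$ forced. This is a minimum cost flow problem, and every robust schedule is feasible for some choice.

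Conversely, the two arcs of a disruption always lie on different routes. If $(t_1,t_2)$ came first on a common route, (ii) would fail. If $(t_3,t_4)$ came first, (iii) would fail. □

The next lemma lets us describe instances by digraphs. In these instances, $k$ names both a disruption and the trip at which it arises.

**Lemma 3.1.** *Let $G$ be an acyclic digraph on $T$, let $k$ be a node with no entering arc, and let $O$ be a set of out-neighbours of $k$. In polynomial time one can construct a timetable and one disruption, of either type, such that:*

*(a) relocation times are distances in an undirected road network;*

*(b) $t\prec t'$ if and only if $G$ has a nontrivial directed path from $t$ to $t'$;*

*(c) condition (iii) holds if and only if $t_1=k$ and $t_4$ belongs to $O$ or follows a trip of $O$.*

*Proof.* Number the trips topologically, and let the $i$th run from time $8i$ to time $8i+4$. Give each trip its own departure and arrival locations, labelled by these times. Build a road between them, and a road from the arrival of $t$ to the departure of $t'$ for each arc $(t,t')$. The length of a road is the difference of its labels, except that the roads from $k$ to $O$ are shorter by one. Join separate components by roads longer than the planning horizon.

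Consider a simple path whose final label minus its initial label is $\Delta$. It uses at most two shortened roads. If a label decreases along it, or if it uses a long road, its length exceeds $\Delta$. An increasing path from an arrival location has length $\Delta-1$ if it starts with a shortened road, and $\Delta$ otherwise. This gives (b).

For (c), either delay $k$ by one time unit, or add an extra round trip from its arrival location during $[e_k,e_k+1]$. No other trip reaches that location by time $e_k$, because no arc enters $k$. □

## 4. Complexity of the Linear Programming Bound

We first characterize optimality. We then introduce a hard problem on disjoint paths and embed it in a timetable. Finally, we remove the need for a numerical threshold.

### 4.1. An Exact Termination Condition

Take multipliers $u$, $v\le0$ and $z\ge0$ for (2), (3) and (4). For $r\in R^d$, put $\bar c_r=c_r-\sum_{t\in r}u_t-v_d$. For $S\subseteq R$, let $p_k(S)$ count the pairs of $P(k)$ with both routes in $S$.

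**Theorem 4.1.** *The value $\mathrm{LP}$ is the supremum of $\sum_tu_t+\sum_dC^dv_d+\sum_kz_k$ over the multipliers satisfying*

$$\sum_{r\in S}\bar c_r\ \ge\ \sum_{k\in K}z_k\,p_k(S)\qquad\text{for all }S\subseteq R.\tag{8}$$

*The supremum is attained when finite. Testing (8) for rational multipliers, and testing $\mathrm{LP}\ge\beta$ for rational $\beta$, are both in PSPACE.*

*Proof.* See Appendix A. □

Thus a feasible solution is optimal exactly when its cost is matched by multipliers satisfying (8).

### 4.2. A Hard Problem on Pairs of Disjoint Paths

**Definition 4.1.** *A* two-sided network *is a digraph $(W,E)$ with $n\ge20$ nodes on levels $1,\dots,\ell$, where $2\le\ell<n$. Every arc goes from one level to the next, and level 1 consists of two nodes $a_1,a_2$. Disjoint sets $W_1,W_2\subseteq W\setminus\{a_1,a_2\}$ of the same size $m\ge1$ are given.*

*An* $i$-path *is a path from $a_i$ to level $\ell$ that avoids $W_{3-i}$. The bipartite graph $\Gamma$ has the 1-paths and the 2-paths as its vertices. A 1-path and a 2-path are adjacent when they are node-disjoint.*

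**Lemma 4.1.** *Given a two-sided network, it is PSPACE-hard to decide whether $\Gamma$ is a forest, even if $\Gamma$ has no cycle shorter than eight.*

*Proof.* See Appendix B. □

### 4.3. One Depot and One Disruption

From a two-sided network we build an instance $I$ with the following $4n^2+6n+6$ trips:

- six trips $k,h,h',h^+,g_1,g_2$;
- two trips $w$ and $w^-$ for each $w\in W$;
- an ordered set $Z$ of $N=2n(n+1)$ trips, cut into $2n$ consecutive blocks of $n+1$ trips, where the first trip of a block is its *hub*;
- a trip $\xi^+$ for each $\xi\in Z$.

The *regular* arcs between trips are:

- $(k,g_1)$, $(k,a_1)$, $(h',g_2)$, $(h,a_2)$ and $(h,h^+)$;
- the arcs of $E$, and $(g_i,w)$ for $w\in W_i$;
- $(w^-,w)$ and $(w,\xi)$ for every $w\in W$ and every hub $\xi$;
- $(\xi,\xi')$ for $\xi$ before $\xi'$ in $Z$, if $\xi'$ is a hub or lies in the block of $\xi$;
- $(\xi,\xi^+)$ for $\xi\in Z$.

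Apply Lemma 3.1 with $O=\{a_2,g_2\}$ to the digraph formed by these arcs and the five further arcs

$$(h,g_1),\quad(h,a_1),\quad(h',a_1),\quad(k,a_2),\quad(k,g_2).$$

All pull-out arcs are regular. All pull-in arcs are regular, except those from nodes of $W$ outside level $\ell$. Every other arc of the timetable is *irregular*. A route is regular if all its arcs are.

Pull-out arcs cost 1, irregular arcs cost $3|T|^2$, and the remaining arcs cost 0. The depot holds $|T|$ vehicles, so (3) is redundant.

Set $u_t=1$ on $g_1,g_2,h^+$ and on all trips $w^-$ and $\xi^+$. Set $u_t=-1$ on $W$, $u_t=0$ elsewhere, and $v=0$. With $U=\sum_tu_t$, every solution of (2) costs $U+\sum_r\bar c_ry_r$.

A *tail* is a nonempty subset of $Z$ that contains the hub of every block it meets. There are $F=(2^n+1)^{2n}-1$ tails. The *probes of side 1* are the route $(k,g_1)$ and the routes $(k,g_1,w,X,\xi^+)$, where $w\in W_1$ and $X$ is a tail ending at $\xi$. The probes of side 2 use $h',g_2,W_2$ in place of $k,g_1,W_1$. Each side has $M=1+mF$ probes, all with zero reduced cost. Define

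$$\theta(\rho)=\frac{\ell+1}{M+\rho}.$$

A route that enters the network by $(k,a_1)$ and follows a 1-path can be swapped with all $M$ probes of side 2. The same holds for $(h,a_2)$, 2-paths and side 1. A route that crosses to the wrong side, or exits early, loses more probes than it can gain in other partners. The surviving routes tie on probes, and the edges of $\Gamma$ break the tie.

**Lemma 4.2.**

*(a) If $\Gamma$ is a forest, then $u$, $v=0$ and $z=\theta(1-2^{-n})$ satisfy (8).*

*(b) If $\Gamma$ has a cycle of length at least eight, then the relaxation has a solution of cost $U+\theta(1)$ that uses only regular routes.*

*(c) Regular routes can cover the trips with $U$ vehicles, and can form a robust schedule with $U+1$ vehicles.*

*Proof.* See Appendix C. □

**Theorem 4.2.** *Deciding whether $\mathrm{LP}\ge\beta$, for a rational $\beta$ given in binary, is PSPACE-complete. So is deciding whether given rational multipliers satisfy (8). Both statements hold with one depot, one disruption of either type, metric relocation times, and arc costs in $\{0,1,3|T|^2\}$.*

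*Proof.* Membership is Theorem 4.1. For hardness, take a network from Lemma 4.1, and put $z=\theta(1-2^{-n})$ and $\beta=U+z$. If $\Gamma$ is a forest, then $(u,0,z)$ satisfies (8), and hence $\mathrm{LP}\ge\beta$. Otherwise $\mathrm{LP}\le U+\theta(1)<\beta$, and hence $(u,0,z)$ violates (8). □

By Proposition 3.1, the integer problem is polynomial on this entire class.

### 4.4. Several Disruptions and Inapproximability

The two cases in Theorem 4.2 differ by an exponentially small amount. We now let further disruptions consume all but a prescribed fraction of one spare vehicle, so that the instance performs the comparison itself.

The *ladder* $L_j$ has trips $k,h,h^+,a^-,a$ and $j\ge1$ layers of two trips each. Its regular arcs are $(h,h^+)$, $(h,a)$, $(a^-,a)$, the arcs from $k$ to layer 1, and all arcs from one layer to the next. Add $(k,a)$ and the arcs from $h$ to layer 1, and apply Lemma 3.1 with $O=\{a\}$. Depot arcs are regular, except the pull-in arcs from layers $1,\dots,j-1$. All other arcs are irregular.

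**Lemma 4.3.** *Consider $L_j$ with no fleet limit.*

*(a) Every recovery solution contains the route $q=(h,a)$, and every solution of (2) uses at least $4+y_q$ vehicles.*

*(b) Over regular routes, the least number of vehicles in the relaxation is $4+2^{-j}$.*

*(c) Regular routes can cover the trips with four vehicles, and can form a robust schedule with five.*

*Proof.* In Definition 3.1 we must have $t_4=a$. Then $t_3=h$, because $k$ lies on the other route and $a^-$ precedes only $a$. The only route with the arc $(h,a)$ is $q$. The trips $h^+$ and $a^-$ and the two trips of layer 1 are pairwise incompatible, and $q$ contains none of them. This proves (a).

The regular partners of $q$ are the $2^j$ routes that start with $k$ and cross all layers. Hence (7) forces $y_q\ge2^{-j}$. For equality, give weight $2^{-j}$ to each of these routes, to each of them with $k$ deleted, and to $q$, $(h^+)$ and $(a^-)$. Give weight $1-2^{-j}$ to $(h,h^+)$ and $(a^-,a)$.

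For (c), cover $k$ and the layers with two routes. Add either $(h,h^+)$ and $(a^-,a)$, or $q$, $(h^+)$ and $(a^-)$. □

**Theorem 4.3.** *When the number of disruptions is part of the input, deciding whether $\mathrm{LP}=0$ is PSPACE-complete. This holds with one depot, metric relocation times and arc costs in $\{0,1\}$, on instances that have a robust schedule and whose optimal cost without disruptions is zero. Consequently, unless P = PSPACE, no polynomial-time algorithm approximates $\mathrm{LP}$ within any factor.*

*Proof.* Membership is shown in Appendix A. For hardness, take $I$ as above. We have $0<\theta(1)<\theta(1-2^{-n})<1$, and the two middle terms differ by at least $2^{-n}(M+1)^{-2}$. We can therefore compute a dyadic number $\beta$ with polynomially many bits such that

$$\theta(1)\le\beta<\theta(1-2^{-n}).$$

Write $1-\beta=\sum_{j\in J}2^{-j}$ in binary.

Take $I$, a ladder $L_j$ for each $j\in J$, and $|J|$ further pairs of compatible trips. The arc inside each such pair is irregular, and its depot arcs are regular. Join these parts by roads longer than the horizon, so that every route and every recovery solution stays within one part. A single depot holds $U+6|J|+1$ vehicles. Reset the costs to 1 on irregular arcs and 0 on all regular arcs.

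Now $\mathrm{LP}=0$ exactly when the relaxation is feasible with regular routes alone. With such routes, the pairs need $2|J|$ vehicles. By Lemma 4.3(b), the ladders need $4|J|+1-\beta$, and this amount suffices. That leaves $U+\beta$ vehicles for $I$.

On regular routes, the original cost of $I$ is the number of vehicles. By Lemma 4.2(a), Lemma 4.2(b) and Theorem 4.1, the remaining $U+\beta$ vehicles suffice exactly when $\Gamma$ has a cycle.

Without disruptions, $U+4|J|+2|J|$ vehicles cover all trips at zero cost. A robust schedule exists with $U+1$ vehicles for $I$, five for each ladder and one for each pair, which is exactly the fleet size. □

In all these instances, a route can help to recover at most one disruption. The results therefore remain valid when routes are duplicated by disruption, as Uçar et al. do to prevent double counting.

## 5. Computational Consequences

In this section, we give two explicit examples that need no complexity assumption.

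**Proposition 5.1.** *Let the objective on $L_j$, which has $2j+5$ trips, be the number of vehicles, with no fleet limit. The integer optimum is 5, and $\mathrm{LP}\le4+2^{-j}$. Every feasible solution of the relaxation with at most $\nu$ routes costs at least $4+1/\nu$. Hence a restricted master problem attains the LP bound only if it has at least $2^j$ route columns.*

*Proof.* By Lemma 4.3(a), such a solution has $\nu y_q\ge1$ and costs at least $4+y_q$. An integer solution has $y_q=1$. The upper bounds are Lemma 4.3(b) and (c). □

Theorem 4.1 of Uçar et al. (2017) declares the relaxation solved when every route $r$ outside the restricted master satisfies

$$\bar c_r+\sum_q(\bar c_q-z_k)\ge0.\tag{9}$$

The sum runs over the partners $q$ of $r$ with $\bar c_q<z_k$. For routes already in the master, their $\bar c_q$ includes the linking duals. This test examines one route together with its partners, whereas (8) examines all sets.

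**Example 5.1.** Take a trip $k$ and, for $i=2,3$, a trip $h_i$ and sets $A_i,B_i$ of $i$ trips each. Apply Lemma 3.1 to the arcs from $k$ and $h_i$ to $A_i\cup B_i$, with $O=B_2\cup B_3$. Arcs from $k$ to $A_i$ and from $h_i$ to $B_i$ cost 1. Other arcs between trips cost 3, depot arcs cost 0, and there are 13 vehicles. The recovery solutions are the pairs $((k,t),(h_i,b))$ with $t\in A_i\cup B_i$, $b\in B_i$ and $t\ne b$.

Let the restricted master contain all one-trip routes and the four unit-cost routes with $i=2$. Each of the four lies in two of its recovery solutions. Since $x_{rq}\le(y_r+y_q)/2$, its value is at least 1. Weight $1/4$ on each of the four, completed by one-trip routes, attains 1.

Complementary slackness gives $u=0$ and $v=0$, and zero duals for the third inequality of (5). Strong duality then gives $z=1$. Every absent route has $\bar c_r\ge1$. The only absent routes with a partner in the master are $(k,b)$ for $b\in B_2$. Each has one such partner, and the left side of (9) equals $3-1$. Hence (9) holds throughout, and the algorithm stops with value 1.

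However, weight $1/9$ on each of the six unit-cost routes with $i=3$, completed by one-trip routes, satisfies (7). Thus $\mathrm{LP}\le2/3$.

This example concerns the claim of LP optimality. It does not invalidate the schedules found by the heuristic of Uçar et al.

## 6. Conclusions

We have shown that the LP relaxation of the swap-robust model is PSPACE-complete on a class where the model itself is polynomial. With many disruptions, the bound cannot be approximated in polynomial time unless P = PSPACE. Exponentially many columns can also be necessary, whatever pricing rule is used. These obstacles come from summing pairwise minima in (7), and they argue for changing the formulation when an efficiently computable bound is wanted.

The results are worst-case statements, and our arc costs are not proportional to distance. The complexity under distance-proportional costs, and the approximability of the bound for a single disruption, remain open.

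## Appendix A. Proof of Theorem 4.1

**Duality.** Introduce a variable $\lambda_S\ge0$ for each $S\subseteq R$. Substitute $y_r=\sum_{S\ni r}\lambda_S$ in (1)–(3), and replace (7) by $\sum_S\lambda_Sp_k(S)\ge1$.

A solution of this program satisfies (7), because $\min\{y_r,y_q\}\ge\sum_{S\ni r,q}\lambda_S$. Conversely, given $y$, let $\lambda_S$ be the measure of the set of $\tau\in(0,1]$ with $\{r:y_r\ge\tau\}=S$. This reproduces $y$ and makes the last inequality an equality. The two programs therefore have the same value.

The dual constraints of the new program are (8). They are satisfied by $z=0$, $v=0$ and sufficiently negative $u$, so strong duality applies.

**Testing (8).** First check in polynomial space that $\bar c_r\ge0$ for all routes. Scale all $\bar c_r$ and $z_k$ to integers of polynomial length. Form a bipartite graph with $z_k$ left vertices for each $k$ and $(r,q)\in P(k)$, and $\bar c_r$ right vertices for each route $r$. Join each copy of $(r,q)$ to all copies of $r$ and $q$. By Hall's theorem, (8) holds exactly when some matching covers the left side.

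Name the vertices of each side by bit strings of a common polynomial length. Make the unused left names adjacent to every right name, and add no other edges. The question becomes whether a perfect matching exists in an exponentially large graph whose adjacency is decidable in polynomial time.

Fenner et al. (2016, Theorem 3.1) decide bipartite perfect matching on $\nu$ vertices by circuits of size $\nu^{O(\log\nu)}$ and depth $O(\log^2\nu)$, uniform in polylogarithmic time. Depth-first evaluation uses space polylogarithmic in $\nu$, which is polynomial in our input.

**Testing the bound.** We have $\mathrm{LP}\ge\beta$ exactly when some multipliers satisfy (8) and have objective at least $\beta$. This system has polynomially many variables, and each inequality has polynomial encoding length. If it is feasible, it has a solution of polynomial length (Schrijver 1986, Theorem 10.2). Guess that solution and test it. Savitch's theorem removes the guess.

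The same size bound shows that a finite value $\mathrm{LP}$ has polynomial encoding length. Hence $\mathrm{LP}>0$ is equivalent to $\mathrm{LP}\ge2^{-b}$ for a computable, polynomially bounded $b$. This gives the membership claim of Theorem 4.3. □

## Appendix B. Proof of Lemma 4.1

**A graph that records a computation.** Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. For a given input, write its configurations as words of a common polynomial length, with the state attached to the scanned letter. Let $\omega_0$ be the initial word.

One step is a map $\varphi$ in which each new letter depends on three adjacent old letters. Extend this local rule to all words, and let halting configurations stay fixed. Append a $b$-bit counter $c$, least significant bit first, where $b$ is polynomial and $2^b$ exceeds the number of words. Define

$$
f(\omega,c)=\begin{cases}(\varphi(\omega),\,c+1),&c<2^b-1,\\ (\omega_0,\,0),&c=2^b-1\text{ and }\omega\text{ contains the accepting state.}\end{cases}
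$$

Leave $f$ undefined otherwise. It is a partial map without fixed points on $\Sigma^\lambda$, for a fixed alphabet $\Sigma$ and a polynomial length $\lambda$. Every periodic orbit contains $(\omega_0,0)$. Hence a periodic orbit exists exactly when the machine accepts.

Let $Q$ consist of all pairs $(\sigma,\sigma)$ and $(\sigma,f(\sigma))$. Let $H$ be the bipartite graph on $\{1,2\}\times\Sigma^\lambda$ that joins $(1,\sigma_1)$ to $(2,\sigma_2)$ when $(\sigma_1,\sigma_2)\in Q$. Contracting the edges of the pairs $(\sigma,\sigma)$ leaves one edge from each $\sigma$ in the domain of $f$ to $f(\sigma)$. Out-degrees are at most one, so every cycle of this multigraph is directed. Thus $H$ has a cycle exactly when the machine accepts.

Read as words over $\Sigma\times\Sigma$, the pairs in $Q$ are accepted by a layered deterministic automaton of polynomial size with one final state. It runs three checks in parallel:

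- equality, letter by letter;
- an ordinary step, using a window of three letters and a carry bit;
- a restart, using the position and one bit that records the accepting state.

Its accepting runs correspond bijectively to $Q$.

**The network.** For each transition $\tau$, each $i\in\{1,2\}$, and each letter $\alpha$ different from the $i$th letter of the label of $\tau$, create a node $[\tau,i,\alpha]$. Two subnetworks share exactly these nodes.

Subnetwork 2 is the automaton, with $a_2$ as its initial state and the final state as its sink. Each transition $\tau$ is replaced by a path through its nodes $[\tau,i,\alpha]$, in lexicographic order of $(i,\alpha)$.

Subnetwork 1 has nodes $\langle i,j\rangle$ for $i=1,2$ and $0\le j\le\lambda$. Arcs lead from $a_1$ to both nodes $\langle i,0\rangle$, and from both nodes $\langle i,\lambda\rangle$ to a sink. For each letter $\alpha$, a path leads from $\langle i,j-1\rangle$ to $\langle i,j\rangle$ through all nodes $[\tau,i,\alpha]$ with $\tau$ at position $j$, in a fixed order of the transitions.

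The source-to-sink paths of subnetwork 1 correspond to the vertices $(i,\sigma)$ of $H$. Those of subnetwork 2 correspond to its edges $(\sigma_1,\sigma_2)$. Two such paths meet exactly when $\sigma$ differs from $\sigma_i$ at some position. They are therefore disjoint exactly when the vertex is an end of the edge.

The union is acyclic, as one sees by ordering nodes by position, and the shared nodes of one position lexicographically. Put $a_1$ and $a_2$ on level 1. Put the other nodes on levels $3,5,7,\dots$ in topological order, with the two sinks together on the last level. Subdivide each arc into arcs between consecutive levels.

Let $W_i$ be the set of subdivision nodes of subnetwork $i$. Add isolated nodes on level 2 to obtain $|W_1|=|W_2|$ and $n\ge20$. Every original arc was subdivided, so the $i$-paths are exactly the source-to-sink paths of subnetwork $i$.

Hence $\Gamma$ is $H$ with each edge subdivided once. It is a forest exactly when the machine rejects. Since $H$ is simple and bipartite, $\Gamma$ has no cycle shorter than eight. As PSPACE is closed under complement, the lemma follows. □

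## Appendix C. Proof of Lemma 4.2

We first classify the routes and the recovery solutions.

A regular route contains at most one of the trips $g_1,g_2,h^+$ and $w^-$ ($w\in W$), and at most one trip $\xi^+$. If it contains one of each kind, it also contains a node of $W$. Its reduced cost is therefore a nonnegative integer. Call a regular route *free* if its reduced cost is zero.

The free routes that start with $(k,g_1)$ or $(h',g_2)$ are exactly the probes. At most $|T|$ free routes avoid $Z$. At most $2F$ start in $Z$, since adding the hub of the first block turns their part in $Z$ into a tail. At most $3nF$ enter $Z$ from $W$, since each has one node $w\in W$, one of at most three prefixes, and a tail. In total there are at most $2|T|F$ free routes.

A *carrier* of side 1 is a regular route starting with $(k,a_1)$. A carrier of side 2 is one starting with $(h,a_2)$. Every carrier has $\bar c_r\ge1$. A carrier that avoids $Z$ must end on level $\ell$, and has $\bar c_r=\ell+1$. A carrier of side $i$ is *pure* if it avoids $Z\cup W_{3-i}$. A route that is neither free nor pure is *stray*.

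Suppose that regular routes form a recovery solution $(r,q)$. Then $r$ starts with $(k,g_1)$ or $(k,a_1)$. Under $\prec$, the predecessors of $g_1$ are $k$ and $h$, and those of $a_1$ are $k,h,h'$ and $a_1^-$. Neither $h^+$ nor $a_1$ can serve as $t_4$. Consequently, two regular routes form a recovery solution exactly when they are disjoint and their first arcs are allowed by the following table.

| | $q$ starts with $(h,a_2)$ | $q$ starts with $(h',g_2)$ |
|---|---|---|
| $r$ starts with $(k,a_1)$ | allowed | allowed |
| $r$ starts with $(k,g_1)$ | allowed | not allowed |

In particular, no two free routes are partners. The free partners of a carrier are the opposite probes disjoint from it, and a pure route has all $M$ of them. The recovery solutions among pure routes form a copy of $\Gamma$.

**Proof of (a).** Put $\rho=1-2^{-n}$ and $z=\theta(\rho)$, so that $z\le(\ell+1)/M\le n/F$. The forest $\Gamma$ has at most $2^n$ vertices. Any $s\ge1$ of them span at most $s-1\le\rho s$ edges.

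Fix $S\subseteq R$. We distribute one unit of charge for each recovery solution inside $S$. Two routes form at most one recovery solution, since the first must contain $k$.

1. A pair containing a free route is charged to its other route.
2. The pairs of two pure routes are spread evenly over the pure routes of $S$. Each receives at most $\rho$.
3. A pair of a pure route and a stray route is charged to the stray route.
4. A pair of stray routes $r,q$ is split between them in the ratio $2^{|r\cap Z|}:2^{|q\cap Z|}$.

It suffices to show that $z$ times the charge of each route is at most its reduced cost. Free routes receive nothing. A pure route receives at most $M+\rho$, and $z(M+\rho)=\ell+1$.

Let $r$ be stray, and put $X=r\cap Z$. Any route, regular or not, has at most one trip $w^-$ and at most one trip $\xi^+$. Its part outside $Z$ can thus be chosen in at most $\Lambda=|T|^22^{n+6}$ ways. Rule 3 gives $r$ at most $\Lambda$.

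Under rule 4, a partner meets $Z$ in some $Y\subseteq Z\setminus X$. By the inequality of arithmetic and geometric means, $r$ receives at most $\frac12\,2^{(|X|-|Y|)/2}$ from it. Rule 4 therefore gives $r$ at most

$$\frac\Lambda2\,2^{|X|/2}\bigl(1+2^{-1/2}\bigr)^{N-|X|}\le\frac\Lambda2\Bigl(\frac74\Bigr)^N.$$

After multiplication by $z$, rules 3 and 4 together contribute at most $\varepsilon=z\Lambda(7/4)^N$. For $n\ge20$ we have $|T|\le5n^2$ and $64n^2|T|^2\le4^n$. Using $F\ge2^{2n^2}$ and $N=2n^2+2n$, we obtain

$$n\varepsilon\le64n^2|T|^2\,2^n\Bigl(\frac74\Bigr)^{2n}\Bigl(\frac78\Bigr)^{2n^2}\le\Bigl[25\Bigl(\frac{49}{64}\Bigr)^n\Bigr]^n\le1.$$

It remains to add the charge from rule 1. There are four cases.

*Case 1: $r$ is irregular.* It has at most $2|T|F$ free partners. Its weighted charge is at most $2|T|^2+1$, while $\bar c_r\ge3|T|^2+1-|T|$.

*Case 2: $r$ is regular and is not a carrier.* By the table, it has no free partner. Its weighted charge is at most $\varepsilon\le1\le\bar c_r$.

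*Case 3: $r$ is a carrier that meets $Z$.* It contains a hub. Only $(2^n+1)^{2n-1}-1\le F/2^n$ tails avoid that hub. Hence $r$ has at most $1+mF/2^n\le2M/2^n$ free partners. Its weighted charge is at most $2n/2^n+\varepsilon\le1\le\bar c_r$.

*Case 4: $r$ is a carrier of side $i$ that avoids $Z$.* Being stray, it contains a node of $W_{3-i}$, and $F$ opposite probes pass through that node. Since $F/M\ge1/(m+1)\ge1/n$, its weighted charge is at most

$$(\ell+1)\Bigl(1-\frac FM\Bigr)+\varepsilon\le\ell+1=\bar c_r.$$

Summing over $S$ proves (8).

**Proof of (b).** Take the $s\ge8$ pure routes of a cycle, together with all $2M$ probes. They contain at least $s(M+1)$ recovery solutions. Give each route weight $1/(s(M+1))$. Then (7) holds, and $\sum_r\bar c_ry_r=\theta(1)$. The total weight is at most $1/(M+1)+2/s\le1/2$.

We complete this to a solution of (2) by adding weight to free routes, which cannot violate (7).

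1. Assign two hubs to each $w\in W$, using each hub once. Split the uncovered part of $w$ equally between the routes $(w^-,w,\xi,\xi^+)$ for its two hubs. Every hub then has load at most $1/2+1/2$.
2. Cover what remains of each $\xi\in Z$ by $(\xi,\xi^+)$. Cover what remains of $k$, $h$ and $h'$ by $(k,g_1)$, $(h,h^+)$ and $(h',g_2)$.
3. So far, $w^-,\xi^+,g_1,h^+,g_2$ have been used only together with $w,\xi,k,h,h'$, respectively, so their loads are at most one. Cover the rest of them by one-trip routes.

The resulting solution costs $U+\theta(1)$.

**Proof of (c).** Apply the same three steps to the empty solution, using only one of the two hubs of each $w$. This gives an integer cover by free routes, and hence by $U$ vehicles.

For a robust schedule, start instead with $(k,g_1)$ and $(h,a_2,\xi,\xi^+)$, where $\xi$ is a hub assigned to $a_2$. These routes form a recovery solution of total reduced cost one, so the completed schedule uses $U+1$ vehicles. □
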